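# Rank Inequalities with a Right-Hand Side Bounded by an Input Parameter: $\Sigma_2^{\mathsf P}$-Hardness of Approximate Separation and Optimization within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating the rank inequalities of the stable set polytope with right-hand side at most $k$ leads to a bilevel problem: find an induced subgraph of maximum weight whose stability number is at most $k$. Coniglio and Gualandi showed that solving this problem exactly is $\Sigma_2^{\mathsf P}$-hard when $k$ is part of the input.

We prove that, with $k$ part of the input and for every fixed $\varepsilon>0$, it is $\Sigma_2^{\mathsf P}$-hard even to approximate the optimum within a factor $n^{1-\varepsilon}$ on $n$-vertex graphs. The reduction is deterministic and uses unit weights, and the exponent is best possible. The gap survives if the bound $k$ on the stability number is relaxed to any fixed power of $k$. The same factor is hard for the upper bound given by the closure of these inequalities, and for the least number of subgraphs of stability number at most $k$ that partition the vertices. Unless the polynomial hierarchy collapses, no polynomial-time algorithm achieves these factors, even with an NP oracle.

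*Key words*: Maximum Stable Set Problem; Rank Inequalities; Bilevel Programming; Polynomial Hierarchy; Hardness of Approximation

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. A *stable set* is a set of pairwise non-adjacent vertices, and the *stability number* $\alpha(G)$ is the largest size of such a set. Each $U\subseteq V$ gives a *rank inequality* (RI) $\sum_{j\in U}x_j\le\alpha(G[U])$, which is valid for the stable set polytope (Chvátal 1975).

Coniglio and Gualandi (2022) proposed to optimize over the RIs whose right-hand side is at most $k$. Their separation routine solves the *Maximum Weight/Bounded Stability Subgraph Problem* (MW/BSSP), which asks for a heaviest $U$ with $\alpha(G[U])\le k$. Their Theorem 1 states that the MW/BSSP is $\Sigma_2^{\mathsf P}$-hard, by reduction from the node deletion problem of Rutenburg (1994). Grüne and Wulf (2025) extended Rutenburg's result to many interdiction problems. These results concern exact solutions.

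As to approximation, the case $k=1$ is the maximum clique problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ (Håstad 1999, Zuckerman 2007). Lund and Yannakakis (1993) gave hardness results for other fixed hereditary properties. Hardness at the level of NP does not exclude a compact mixed-integer linear program (MILP) that approximates the MW/BSSP well. Polynomial gaps at the second level are known for other problems, starting with Umans (1999), but we know of none for the MW/BSSP.

*Paper contributions.* With $k$ part of the input, we prove that the MW/BSSP is $\Sigma_2^{\mathsf P}$-hard to approximate within $n^{1-\varepsilon}$, and that so is optimization over the corresponding closure. For fixed $k$ the decision version of the MW/BSSP is in NP, so $k$ has to grow with $n$.

The proof uses several earlier ideas. Encoding the existential player's choice with dispersers and codes goes back to Umans (1999). Consistency graphs of proof checkers are due to Feige et al. (1996), and their sparsification by dispersers to Zuckerman (2007). Covering such graphs with randomized proofs is due to Feige and Kilian (1998); we do it with the color permutations of Goldreich et al. (1991). Placing gadgets on the lines of a geometry follows Dudek and Rödl (2011). Lemmas 5 and 6 adapt arguments that are credited where they appear. The main new steps are Lemma 4, which controls several superimposed consistency graphs, and the construction of Section 5, which makes a large stable set appear in every set of $n^\varepsilon$ vertices.

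*Paper outline.* Section 2 states the results. Section 3 encodes a quantified formula in coloring gadgets, and Section 4 amplifies their gap. Section 5 builds the graph and proves the main theorem. Section 6 concludes.

## 2. The MW/BSSP and the Closure of Rank Inequalities

PROBLEM 1. **MW/BSSP:** Given $G$, a weight vector $x^*\in\mathbb Q^n$ and an integer $k\ge1$, maximize $\sum_{j\in U}x^*_j$ over all $U\subseteq V$ with $\alpha(G[U])\le k$.

We consider three quantities:

- $\mathrm{OPT}_k(G)$ is the optimum of Problem 1 with unit weights.
- $\mathrm{PART}_k(G)$ is the least number of sets $U$ with $\alpha(G[U])\le k$ that partition $V$.
- $\mathrm{UB}_k(G)$ is the maximum of $\sum_jx_j$ over the closure $\mathcal R_k(G)$, the set of all $x\ge0$ that satisfy every RI with right-hand side at most $k$.

We reduce from the standard $\Sigma_2^{\mathsf P}$-complete problem (Stockmeyer 1976).

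PROBLEM 2. Given a Boolean formula $\psi(\xi,\xi')$, is there a $\xi\in\{0,1\}^m$ such that $\psi(\xi,\xi')$ is false for every $\xi'$?

We call $\psi$ *positive* if the answer is yes, and *negative* otherwise. A $\xi'$ that makes $\psi(\xi,\xi')$ true is a *refutation* of $\xi$. By padding, we always assume that the size $|\psi|$ is sufficiently large in terms of the constants in use.

THEOREM 1. *Fix a rational $\varepsilon\in(0,1)$ and an integer $C\ge1$. A deterministic polynomial-time algorithm maps $\psi$ to a graph $G$ on $n\ge|\psi|$ vertices and an integer $k\ge1$ with $k^C\le n^\varepsilon$ such that:*

*(a) if $\psi$ is positive, then $V$ can be partitioned into at most $n^\varepsilon$ sets $U$, each with $\alpha(G[U])\le k$;*

*(b) if $\psi$ is negative, then $\alpha(G[U])>k^C$ for every $U\subseteq V$ with $|U|\ge n^\varepsilon$.*

To *approximate* a positive quantity within a given factor means to return an interval that contains it and whose endpoints differ by at most that factor. We call this $\Sigma_2^{\mathsf P}$-hard if Problem 2 can be decided in polynomial time from one such interval.

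COROLLARY 1. *Fix $\varepsilon>0$ and $C\ge1$, and let $k$ be part of the input.*

*(i) Each of $\mathrm{OPT}_k(G)$, $\mathrm{PART}_k(G)$ and $\mathrm{UB}_k(G)$ is $\Sigma_2^{\mathsf P}$-hard to approximate within $n^{1-\varepsilon}$.*

*(ii) Given a point $x^*$ with equal positive coordinates, it is $\Sigma_2^{\mathsf P}$-hard to distinguish the case $x^*\in\mathcal R_{k^C}(G)$ from the case where some RI with right-hand side at most $k$ is violated by a factor larger than $n^{1-\varepsilon}$.*

*Proof.* Apply Theorem 1 with a rational $\varepsilon'\le\min\{\varepsilon,1\}/4$, and let $x^*_j=1/\lceil n^{\varepsilon'}\rceil$ for all $j$.

If $\psi$ is positive, then $\mathrm{PART}_k\le n^{\varepsilon'}$ and $\mathrm{OPT}_k\ge n^{1-\varepsilon'}$. Adding the RIs of the parts gives $\mathrm{UB}_k\le kn^{\varepsilon'}\le n^{2\varepsilon'}$. The RI of the largest part is violated at $x^*$ by a factor of at least $n^{1-3\varepsilon'}/2$.

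If $\psi$ is negative, then $\mathrm{OPT}_k<n^{\varepsilon'}$ and $\mathrm{PART}_k>n^{1-\varepsilon'}$. Every $U$ with $\alpha(G[U])\le k^C$ has $x^*$-weight below $1$. Hence $x^*\in\mathcal R_{k^C}(G)\subseteq\mathcal R_k(G)$, and $\mathrm{UB}_k\ge n^{1-\varepsilon'}/2$.

All the gaps exceed $n^{1-\varepsilon}$. Q.E.D.

The three quantities lie in $[1,n]$, so the exponent is best possible. The optimal value of an MILP can be computed with an NP oracle. Therefore, unless $\Sigma_2^{\mathsf P}=\mathsf P^{\mathsf{NP}}$, no MILP that can be built in polynomial time approximates any of them within $n^{1-\varepsilon}$.

## 3. Encoding the Formula in Coloring Gadgets

We write $[M]=\{1,\dots,M\}$, and logarithms are in base $2$.

### 3.1. Results from the literature

FACT 1 (Barak et al. 2005, Raz 2005, Zuckerman 2007). *For all $\delta,\beta\in(0,1/4]$ there are constants $D$ and $c>0$ with the following property. For all large $N$ there are $\ell\ge cN$ and polynomial-time maps $\mathrm{Con}_1,\dots,\mathrm{Con}_D:\{0,1\}^N\to\{0,1\}^\ell$ such that every set $X$ with $|X|\ge2^{\delta N}$ has $|\mathrm{Con}_j(X)|\ge2^{(1-\beta)\ell}$ for some $j$.*

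This follows by applying a somewhere condenser from entropy rate $\delta$ to rate $1-\beta/2$ to the uniform distribution on $X$. Taking $|X|=\lceil2^{\delta N}\rceil$ shows that $\ell\le2\delta N$.

FACT 2 (strong extractors of linear degree; Zuckerman 2007). *For all $\delta,\beta\in(0,1)$, all large $N$ and all $\ell\le\delta N/2$, there are $L=O(N)$ and a polynomial-time map $\mathrm{Ext}:\{0,1\}^N\times[L]\to\{0,1\}^\ell$ with the following property. If $|X|\ge2^{\delta N}$, then the pairs $(l,\mathrm{Ext}(r,l))$ with $r\in X$ and $l\in[L]$ cover at least a $1-\beta$ fraction of $[L]\times\{0,1\}^\ell$.*

FACT 3 (assignment testers; Ben-Sasson et al. 2006, Dinur 2007). *For every $\delta>0$ there are $\beta>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3CNF formula on its inputs and on auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates at most a $\beta$ fraction of the clauses, then its input part is within relative Hamming distance $\delta$ of an accepted input.*

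FACT 4 (Guruswami and Sudan 1999). *Given $N$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, all polynomials of degree at most $m$ that pass through more than $\sqrt{mN}$ of them can be listed in deterministic time polynomial in $m$ and $|\mathbb F|$.*

### 3.2. A list-decodable family of partitions

The first lemma attaches a partition to each $\xi$, so that any set of moderate size is concentrated in a class for only a few $\xi$.

LEMMA 1. *For every rational $\theta\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. From $\psi$ one can compute in polynomial time a prime $P$ with $|\psi|\le P\le|\psi|^{O(1)}$ and a power of two $M$ with $P^{\theta/2}\le M\le P^\theta$, such that:*

*(i) each $\xi\in\{0,1\}^m$ determines a partition $\Pi_\xi$ of $\mathbb F_P$ into at most $P^\theta$ classes;*

*(ii) given $T\subseteq\mathbb F_P$ with $|T|=M$, a polynomial-time algorithm outputs a list containing every $\xi$ for which some class of $\Pi_\xi$ has more than $M^{1-\gamma}$ elements of $T$.*

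*Proof.* Let $N$ be a large constant multiple of $\lceil\log|\psi|\rceil$. Choose a prime $P\in(2^{N-1},2^N)$, view $\mathbb F_P$ as a subset of $\{0,1\}^N$, and let $M=2^{\lfloor\theta(N-1)\rfloor}$.

Apply Fact 1 with $\delta=\theta/4$ and $\beta=1/50$. Dropping an output bit if necessary, read the outputs as elements of $\mathbb F^2$, where $\mathbb F$ is the field of order $Q=2^{\lfloor\ell/2\rfloor}$. Every set of at least $2^{\theta N/4}$ elements then has an image of size at least $S:=\lceil Q^{1.9}\rceil$ under some $\mathrm{Con}_j$. By the choice of $N$, we may assume $m\le\sqrt Q$.

Let $q=2^{\lfloor c'N\rfloor}$, where $c'>0$ is a constant so small that $q\le Q^{0.01}$, $q\le M^{1/4}$ and $q^D\le P^\theta$. Choose $\gamma>0$ with $4M/q\le M^{1-\gamma}$. Fix a surjective $\mathbb F_2$-linear map $h:\mathbb F\to\{0,1\}^{\log q}$, and put
$$f_\xi(u)=\sum_{i=1}^m\xi_iu^{i-1},\qquad h_\xi(u,v)=h(vf_\xi(u)).$$
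Two elements $p$ are in the same class of $\Pi_\xi$ if they have the same tuple $(h_\xi(\mathrm{Con}_j(p)))_{j\in[D]}$. This proves (i).

For (ii), repeatedly remove from $T$ a *group* of $S$ elements on which some $\mathrm{Con}_j$ is injective, until fewer than $2^{\theta N/4}\le M/q$ elements remain. Suppose that a class of $\Pi_\xi$ has more than $4M/q$ elements of $T$. It then has more than $3S/q$ elements of some group. Let $I\subseteq\mathbb F^2$ be the injective image of that group. On more than $3S/q$ points of $I$, the function $h_\xi$ takes a common value $\sigma$. The algorithm tries all groups and all $\sigma$, so we may fix $I$ and $\sigma$.

Let $I_u=\{v:(u,v)\in I\}$ and $\Delta=S/(qQ)\ge Q^{0.89}$. Let $Y_u$ be the set of $y\in\mathbb F$ such that $h(vy)=\sigma$ for at least $|I_u|/q+\Delta$ elements $v\in I_u$. If exactly $g$ values of $u$ satisfy $f_\xi(u)\in Y_u$, then $3S/q<S/q+Q\Delta+Qg$. Hence $g>\Delta$.

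To bound $|Y_u|$, let $n(v,\sigma')$ be the number of $y\in Y_u$ with $h(vy)=\sigma'$. Two distinct elements $y$ receive the same value for exactly $Q/q$ choices of $v\in\mathbb F$. Therefore
$$\sum_{v,\sigma'}\bigl(n(v,\sigma')-|Y_u|/q\bigr)^2\le Q|Y_u|.$$
By the Cauchy–Schwarz inequality,
$$\Delta|Y_u|\le\sum_{v\in I_u}\bigl(n(v,\sigma)-|Y_u|/q\bigr)\le Q\sqrt{|Y_u|},$$
so $|Y_u|\le Q^{0.22}$.

There are thus at most $Q^{1.22}$ points $(u,y)$ with $y\in Y_u$, and $f_\xi$ passes through more than $Q^{0.89}>\sqrt{mQ^{1.22}}$ of them. Fact 4 lists it. Q.E.D.

### 3.3. The gadgets

The gadget of a pair $(i,p)\in[M]\times\mathbb F_P$ consists of $B$ ordered pairs $e(i,p,\rho)$, $\rho\in[B]$, of distinct elements of a common set $W$. We call $i$ a *row* and $e(i,p,\rho)$ an *edge*. A coloring $\chi:W\to[3]$ is *proper* on an edge if it gives the two ends different colors. It *supports* $(i,p)$ if it is proper on $e(i,p,\rho)$ for at least $(1-\beta_0)B$ values of $\rho$.

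LEMMA 2. *Let $\theta,\gamma,P,M$ be as in Lemma 1. There are constants $\beta_0\in(0,1)$ and $c_0$ such that gadgets with $|W|,B\le P^{c_0}$ and $B$ a power of two can be built in polynomial time, with the following properties.*

*(a) If $\psi$ is positive, then $\mathbb F_P$ has a partition $\Pi$ into at most $P^\theta$ classes such that, for every class $T$ and every coloring $\chi$, at most $M^{1-\gamma}$ rows $i$ have some $p\in T$ with $(i,p)$ supported by $\chi$.*

*(b) If $\psi$ is negative, then for every injection $\varphi:[M]\to\mathbb F_P$ some coloring is proper on all the edges $e(i,\varphi(i),\rho)$.*

*Proof.* A *certificate* consists of an injection $\varphi:[M]\to\mathbb F_P$ and a refutation of each $\xi$ on the list that Lemma 1 outputs for $\varphi([M])$. Write certificates as strings of a fixed polynomial length, and encode them with an explicit binary linear code of constant relative distance $3\delta$.

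For each $(i,p)$, a polynomial-size circuit accepts exactly the encodings of certificates with $\varphi(i)=p$. Fact 3 turns it into a formula $\Phi_{i,p}$ and provides $\beta$. All these formulas share their input variables and have disjoint auxiliary variables.

Apply the textbook reduction from 3SAT to 3-coloring to all the formulas together, with a single palette triangle, and let $W$ be the resulting vertex set. A coloring defines an assignment, in which a variable is true if its positive literal has the color of the palette vertex "true". Each clause has a list of $c_1=O(1)$ edges: the palette triangle, the triangles of its variables, and its clause gadget. If the coloring is proper on that list, then the clause is satisfied. Conversely, an assignment that satisfies a set of clauses yields a coloring that is proper on all their lists.

Concatenate the lists of the clauses of $\Phi_{i,p}$, and repeat the result cyclically up to a common length $B$ that is a power of two. This defines $e(i,p,\cdot)$. Put $\beta_0=\beta/(2c_1)$. If $\chi$ supports $(i,p)$, then its assignment violates at most a $\beta$ fraction of the clauses of $\Phi_{i,p}$.

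(a) Let $\xi$ have no refutation, and take $\Pi=\Pi_\xi$. If $\chi$ supports $(i,p)$, then the input part of its assignment is within distance $\delta$ of the encoding of a certificate with $\varphi(i)=p$. At most one codeword is that close, so the certificate is the same for all supported pairs. Its list cannot contain $\xi$. Hence each class of $\Pi_\xi$ has at most $M^{1-\gamma}$ elements of $\varphi([M])$.

(b) Every $\xi$ has a refutation, so $\varphi$ extends to a certificate. The formulas $\Phi_{i,\varphi(i)}$, $i\in[M]$, are then simultaneously satisfiable. Q.E.D.

## 4. Amplifying the Gap

### 4.1. Views

Fix $\theta$, the gadgets of Lemma 2, an integer $t\ge1$ and a rational $\eta\in(0,1)$. Let $\lambda$ be a large integer constant, specified below, and put
$$\delta=\frac{\eta\theta}{11t},\qquad N=\lambda\log M,\qquad a=2^N=M^\lambda,\qquad K=\lceil a^\delta\rceil.$$

Apply Fact 1 with parameters $(\delta,\gamma/4)$. Cut each output into $g=\lfloor\ell/\log M\rfloor$ elements of $[M]$ and discard the remaining bits. There are now $w=Dg$ *slots* $j$, arranged in $D$ *blocks* of $g$ slots, and each $r\in\{0,1\}^N$ has a row $i_j(r)\in[M]$ in every slot. We have $c\lambda-1\le g\le2\delta\lambda$, and:

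**(P1)** Any $K$ distinct strings $r$ give at least $M^{g-(g+1)\gamma/4}$ distinct tuples of rows in some block.

Fact 2 with parameters $(\delta,\beta_0/2)$ gives $L=O(\log P)$ and a map $\mathrm{Ext}$ with values in $[B]$ such that:

**(P2)** For any $K$ distinct strings $r$, the pairs $(l,\mathrm{Ext}(r,l))$ cover at least a $1-\beta_0/2$ fraction of $[L]\times[B]$.

Let $Z=[w]\times[L]\times W$, which consists of one copy of $W$ for each pair $(j,l)$, and let $\Gamma=6|Z|$. For every fixed $\lambda$ and large $|\psi|$ we have $\Gamma\le P^{c_0+1}$. Since $P\le M^{2/\theta}$, we can fix $\lambda$ so large that
$$B\le a^{\delta/2},\qquad P\le a^\eta,\qquad 2D\Gamma\le a^\delta,\qquad \Gamma^t\le M^{(g-1)\gamma/4}.\tag{1}$$
The first inequality justifies the use of Fact 2.

Let $\mathcal K$ be the set of $w\times L$ arrays of ordered pairs of distinct colors. As $w$ is bounded, $|\mathcal K|=6^{wL}=P^{O(1)}$.

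A *view* is a triple $(r,p,\kappa)\in\{0,1\}^N\times\mathbb F_P^w\times\mathcal K$. We call $r$ its *index* and $p_1,\dots,p_w$ its *points*. A view colors part of $Z$: in copy $(j,l)$, it gives the colors $\kappa_{jl}$ to the ends of the edge
$$e\bigl(i_j(r),\,p_j,\,\mathrm{Ext}(r,l)\bigr).$$
Two views *clash* if they give different colors to some element of $Z$.

### 4.2. Two properties of views

LEMMA 3. *Let $\psi$ be negative, and let $\nu_1,\dots,\nu_w$ be distributions on $\mathbb F_P$ with all point masses at most $1/M$. There is a random family of views $v_r=(r,p(r),\kappa(r))$, $r\in\{0,1\}^N$, no two of which clash, such that for each $r$ the tuple $p(r)$ has law $\nu_1\times\dots\times\nu_w$ and $\kappa(r)$ is uniform and independent of $p(r)$.*

*Proof.* The vector $M\nu_j$ has entries in $[0,1]$ and sum $M$, so it is a convex combination of characteristic vectors of $M$-element sets. Draw such a set accordingly and order it uniformly at random. This gives a random injection $\varphi_j$ for which each $\varphi_j(i)$ has law $\nu_j$. Do this independently for all $j$.

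Color copy $(j,l)$ of $W$ with the coloring that Lemma 2(b) provides for $\varphi_j$, after permuting the colors uniformly and independently in each copy. Let $p(r)_j=\varphi_j(i_j(r))$, and read $\kappa(r)$ from this coloring of $Z$. No two of these views clash. Given the injections, the $wL$ entries of $\kappa(r)$ are independent and uniform. Q.E.D.

In the graph of Section 5, two vertices will be compared through several pairs of views. We therefore need simultaneous clashes in the positive case.

LEMMA 4. *Let $\psi$ be positive, with $\Pi$ as in Lemma 2(a). Let $0\le t'\le t$, and let $X$ be a set with $|X|\ge a^\eta$. Suppose that a view $v_\tau(u)$ is given for each $\tau\in[t']$ and $u\in X$, and that for each $\tau$:*

- *the views $v_\tau(u)$, $u\in X$, have distinct indices;*
- *for each slot $j$, their $j$-th points all lie in one class of $\Pi$.*

*Then there are distinct $u,u'\in X$ such that $v_\tau(u)$ and $v_\tau(u')$ clash for every $\tau\in[t']$.*

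*Proof.* The case $t'=0$ is trivial. Call two sets $A,A'\subseteq X$ *$\tau$-split* if for each $\sigma\in[\tau]$ there are $z_\sigma\in Z$ and colors $b_\sigma\ne b'_\sigma$ such that $v_\sigma(u)$ gives $z_\sigma$ the color $b_\sigma$ for all $u\in A$, and the color $b'_\sigma$ for all $u\in A'$. The sequence of triples $(z_\sigma,b_\sigma,b'_\sigma)$ is the *pattern* of the split. There are at most $\Gamma^\tau$ patterns.

Put $\Lambda=2D(MP)^g\Gamma$. We prove the following claim by induction on $\tau\le t'$.

*For every integer $h\ge K$, each $Y\subseteq X$ with $|Y|\ge\Lambda^\tau h$ contains two $\tau$-split sets of size at least $h$.*

The claim implies the lemma. Indeed, $(MP)^g\le M^{4g/\theta}\le a^{8\delta/\theta}$, so (1) gives $\Lambda^tK\le a^{11\delta t/\theta}=a^\eta$.

For $\tau=0$, take $A=A'=Y$. Now let $\tau\ge1$. From here on, indices, rows, points and colors refer to the views $v_\tau$.

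*Step 1: a common pattern in many rows.* For each block, partition $Y$ into *cells* according to the rows and points in the slots of that block. The $D$ partitions have at most $D(MP)^g$ cells in total. Call a cell *large* if it has at least $\Lambda^{\tau-1}\Gamma h$ elements. The other cells together contain at most $\Lambda^\tau h/2$ elements. Hence at least $K$ elements of $Y$ lie only in large cells.

By (P1), some block has at least $M^{g-(g+1)\gamma/4}$ large cells with distinct tuples of rows. By induction, each of them contains two $(\tau-1)$-split sets of size at least $\Gamma h$. By (1), the same pattern occurs in at least $M^{g(1-\gamma/2)}$ of these cells. Some slot $j$ of the block therefore takes a set $I$ of at least $M^{1-\gamma/2}$ different rows on these cells.

For each $i\in I$, keep one such cell. Let $A_i,A_i'$ be its split sets, and let $p^{(i)}$ be its point in slot $j$. All the $p^{(i)}$ lie in one class of $\Pi$. The sets $A=\bigcup_iA_i$ and $A'=\bigcup_iA_i'$ are $(\tau-1)$-split.

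*Step 2: extending the pattern.* Discard $u\in A$ if it gives some $z\in Z$ a color that fewer than $h$ elements of $A$ give to $z$. This discards fewer than $3|Z|h=\Gamma h/2$ elements. Do the same in $A'$. Every $A_i$ and every $A_i'$ keeps at least $K$ *survivors*.

Suppose that a survivor of $A$ and a survivor of $A'$ give different colors $b$ and $b'$ to some $z$. Then the elements of $A$ that give $z$ the color $b$, and those of $A'$ that give it $b'$, form two $\tau$-split sets of size at least $h$, as required.

It remains to rule out the opposite case. There, whenever $z$ is colored by survivors of both $A$ and $A'$, all the survivors that color $z$ agree. Let $\chi(z)$ be this color, and extend $\chi$ arbitrarily to $Z$.

Fix $i\in I$. By (P2), at least a $1-\beta_0$ fraction of the pairs $(l,\rho)$ are covered both by the survivors of $A_i$ and by those of $A_i'$. For such a pair, both sides color the ends of $e(i,p^{(i)},\rho)$ in copy $(j,l)$. A view gives these ends different colors, so $\chi$ is proper on this edge. Thus, for some $l$, the restriction of $\chi$ to copy $(j,l)$ supports $(i,p^{(i)})$.

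A single value of $l$ serves at least $|I|/L>M^{1-\gamma}$ rows, contradicting Lemma 2(a). Q.E.D.

## 5. The Reduction

### 5.1. The graph

Given $\varepsilon$ and $C$, apply Sections 3 and 4 with
$$\theta=\varepsilon/10,\qquad t=\lceil4/\varepsilon\rceil,\qquad\eta=1/(12tC).$$
Choose a constant $s\ge w$ such that $P^s\ge a|\mathcal K|$ and such that $d:=ts$ is large enough for Lemma 6 below, applied with $\varepsilon'=\varepsilon/2$. This is possible because $w$ is bounded and $a|\mathcal K|=P^{O(1)}$.

The vertex set $V$ consists of the polynomials over $\mathbb F_P$ of degree less than $d$. We identify each with its coefficient vector $f=(f_1,\dots,f_d)$, so $n=P^d$. A *window* is a tuple $\omega\in[d]^w$, and we write $f_\omega=(f_{\omega_1},\dots,f_{\omega_w})$.

Let $\zeta$ generate the multiplicative group of $\mathbb F_P$. The *anchors* are the elements $\zeta^{si}$ with $0\le i<\lfloor(P-1)/s\rfloor$. For an anchor $y$, put
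$$\mathrm{key}_y(f)=\bigl(f(y),\dots,f(\zeta^{s-1}y)\bigr),\qquad \mathrm{tag}_y(f)=\bigl(f(\zeta^sy),\dots,f(\zeta^{2s-1}y)\bigr).$$
The keys at different anchors use disjoint sets of evaluation points. Since $d=ts$, we obtain:

**(P3)** Two distinct vertices have equal keys at fewer than $t$ anchors.

Distribute the anchors as evenly as possible among the $d^w$ windows, and let $\mathcal A_\omega$ be the set assigned to $\omega$. Then $|\mathcal A_\omega|=\Omega(P)$. Fix also a map $\mathrm{Lab}:\mathbb F_P^s\to\{0,1\}^N\times\mathcal K$ whose fibers have size at most $2P^s/(a|\mathcal K|)$. For $y\in\mathcal A_\omega$, the view of $f$ at $y$ is
$$v_y(f)=(r,f_\omega,\kappa),\qquad\text{where }(r,\kappa)=\mathrm{Lab}(\mathrm{tag}_y(f)).$$

Two distinct vertices $f,f'$ are **non-adjacent** in $G$ if and only if there is an anchor $y$ such that $\mathrm{key}_y(f)=\mathrm{key}_y(f')$ and the views $v_y(f),v_y(f')$ have different indices and do not clash.

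Finally, let $F=\lceil a^\eta\rceil$ and $k=(2PF)^{2t}$. By (1), $k\le a^{5t\eta}$, and so
$$k^C\le a^{5/12}\le P^s\le n^\varepsilon.\tag{2}$$
The construction is deterministic and takes polynomial time.

### 5.2. Positive formulas

PROPOSITION 1. *If $\psi$ is positive, then $V$ can be partitioned into at most $n^\varepsilon$ sets $U$ with $\alpha(G[U])\le k$.*

*Proof.* We use the following form of the sunflower argument of Erdős and Rado (1960). Consider more than $(2PF)^\tau$ distinct sets of equal size at most $2P$, any two of which share fewer than $\tau$ elements. Then $F$ of them form a *sunflower*, that is, all their pairwise intersections coincide.

For $\tau=0$ the hypothesis cannot hold. For $\tau\ge1$, take a maximal subfamily of pairwise disjoint sets. If it has at least $F$ members, we are done. Otherwise its union has fewer than $2PF$ elements and meets every set. Some element then lies in more than $(2PF)^{\tau-1}$ sets. Delete it from these sets and apply induction.

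Now partition $V$ into the products $T_1\times\dots\times T_d$ of classes of $\Pi$. There are at most $P^{\theta d}\le n^\varepsilon$ of them. Suppose that one contains a stable set of more than $k$ vertices. To each vertex $f$ of this stable set, associate the set of all pairs and triples
$$(y,\mathrm{key}_y(f)),\qquad(y,\mathrm{key}_y(f),\text{index of }v_y(f)),$$
where $y$ ranges over the anchors. By (P3), two of these sets share fewer than $2t$ elements. Hence there is a set $X$ of $F$ vertices whose associated sets form a sunflower.

At each anchor, the key is either constant or injective on $X$. Where the key is constant, the index is either constant or injective. Let $y_1,\dots,y_{t'}$ be the anchors with a constant key and an injective index. By (P3), $t'<t$. Only these anchors can make two vertices of $X$ non-adjacent.

At each of these anchors, the $j$-th point of the view is a fixed coefficient of $f$, so it lies in a fixed class of $\Pi$. By Lemma 4, two vertices of $X$ have clashing views at all of $y_1,\dots,y_{t'}$. They are adjacent, a contradiction. Q.E.D.

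### 5.3. Negative formulas

We need two lemmas that do not involve $\psi$. The first is the expansion argument of Guruswami et al. (2009) for folded Reed–Solomon codes.

LEMMA 5. *There is a constant $c_2>0$ such that, for every window $\omega$ and every $X\subseteq V$ with $|X|\ge P^{2s}$, there are at least $c_2P^{2s+1}$ distinct triples $(y,\mathrm{key}_y(f),\mathrm{tag}_y(f))$ with $y\in\mathcal A_\omega$ and $f\in X$.*

*Proof.* Let $h=\lfloor|\mathcal A_\omega|/(2sd)\rfloor=\Omega(P)$, and suppose that there are fewer than $h^{2s+1}$ triples. Then some nonzero polynomial $\Psi(Y,Y_0,\dots,Y_{2s-1})$, of degree less than $h$ in each variable, vanishes on all of them.

For $f\in X$, the polynomial $\Psi(Y,f(Y),f(\zeta Y),\dots,f(\zeta^{2s-1}Y))$ vanishes on $\mathcal A_\omega$ and has degree less than $2sdh\le|\mathcal A_\omega|$. It is therefore zero.

The polynomial $Y^{P-1}-\zeta$ is irreducible. In the field $\mathbb F_P[Y]/(Y^{P-1}-\zeta)$ we have $f(\zeta^iY)=f(Y)^{P^i}$. Thus the elements of $X$ are distinct roots, in this field, of
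$$\Psi^*(R)=\Psi\bigl(Y,R,R^P,\dots,R^{P^{2s-1}}\bigr).$$
Since $h\le P-1$, the polynomial $\Psi^*$ is nonzero and has degree less than $P^{2s}$. This contradicts $|X|\ge P^{2s}$. Q.E.D.

The second lemma says that a sparse set looks fairly dense through some window. It uses the conditioning technique of Barak et al. (2011) and Raghavendra and Tan (2012).

LEMMA 6. *For every $\varepsilon'\in(0,1)$ and $w\ge1$, the following holds if $d$ is large enough and $P$ is large enough in terms of $d$. For every $X\subseteq\mathbb F_P^d$ with $|X|\ge P^{\varepsilon'd}$, there are a window $\omega$ and distributions $\nu_1,\dots,\nu_w$ on $\mathbb F_P$, with point masses at most $P^{-\varepsilon'/5}$, such that*
$$(\nu_1\times\dots\times\nu_w)\bigl(\{f_\omega:f\in X\}\bigr)\ge1/P.$$

*Proof.* Put $c=(\varepsilon'/4)^w/4$ and $u_0=\lceil3w^2/c\rceil$, and assume $d\ge4u_0/\varepsilon'$. Draw $f\in X$ and $j_1,\dots,j_{u_0+w}\in[d]$ uniformly and independently. Let $Y_u=f_{j_u}$.

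Let $H_u$ be the Shannon entropy of $Y_{u+1}$ conditional on $Y_1,\dots,Y_u$ and on all the $j$'s. By exchangeability, $H_u$ is nonincreasing, and it lies in $[0,\log P]$. Hence some $u<u_0$ satisfies $H_u-H_{u+w}\le w\log P/u_0$. Fix this $u$.

Let $\mathcal F$ consist of $Y_1,\dots,Y_u$ and all the $j$'s. Let $\mu$ be the law of $Y=(Y_{u+1},\dots,Y_{u+w})$ given $\mathcal F$, and let $\mu_1,\dots,\mu_w$ be its marginals. The random variable
$$J=\log\frac{\mu(Y)}{\prod_i\mu_i(Y_{u+i})}$$
has expectation $\sum_{i=0}^{w-1}(H_u-H_{u+i})\le(c/3)\log P$. Its negative part has expectation at most $1$, because $x\log(x'/x)\le x'$ for $x,x'>0$. By Markov's inequality, $J>\frac12\log P$ has probability at most $c$.

Given $j_1,\dots,j_u$, call a coordinate $j$ *light* for $f$ if, among the vectors of $X$ that agree with $f$ at $j_1,\dots,j_u$, at most a $P^{-\varepsilon'/4}$ fraction also agree with $f$ at $j$. We count the vectors with fewer than $\varepsilon'd/4$ light coordinates. Specify the values at $j_1,\dots,j_u$, the set of light coordinates, and the values there. Each remaining coordinate then has fewer than $P^{\varepsilon'/4}$ possible values. The count is therefore at most
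$$P^u\,2^d\,P^{\varepsilon'd/4}\,P^{\varepsilon'd/4}\le|X|/2.$$
Consequently $j_{u+1},\dots,j_{u+w}$ are all light with probability at least $\frac12(\varepsilon'/4)^w=2c$.

We can thus fix a value of $\mathcal F$ and a set $\mathcal E$ of possible values of $Y$, with $\mu(\mathcal E)\ge c$, on which $J\le\frac12\log P$ and $\mu_i(Y_{u+i})\le P^{-\varepsilon'/4}$ for all $i$. Take $\omega=(j_{u+1},\dots,j_{u+w})$, so that $\mathcal E\subseteq\{f_\omega:f\in X\}$.

Let $\nu_i$ be $\mu_i$ conditioned on the values of mass at most $P^{-\varepsilon'/4}$. These values have total mass at least $c$, so the point masses of $\nu_i$ are at most $P^{-\varepsilon'/4}/c\le P^{-\varepsilon'/5}$. Finally,
$$(\nu_1\times\dots\times\nu_w)(\mathcal E)\ge(\mu_1\times\dots\times\mu_w)(\mathcal E)\ge cP^{-1/2}\ge1/P.$$
Q.E.D.

PROPOSITION 2. *If $\psi$ is negative and $|U|\ge n^\varepsilon$, then $\alpha(G[U])>k^C$.*

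*Proof.* Let $X$ consist of those $f\in U$ such that, for every window $\omega$, at least $P^{2s}$ vertices $f'\in U$ satisfy $f'_\omega=f_\omega$. Then $|U\setminus X|\le d^wP^{w+2s}$. Since $w\le s$ and $\varepsilon d\ge4s$, we have $|X|\ge P^{\varepsilon d/2}$.

Lemma 6 with $\varepsilon'=\varepsilon/2$ provides a window $\omega$ and distributions $\nu_j$ with point masses at most $P^{-\varepsilon/10}\le1/M$. Draw the family $(v_r)$ of Lemma 3 for these distributions. Independently, draw $y\in\mathcal A_\omega$ and $o\in\mathbb F_P^s$ uniformly.

Say that $r$ is *hit* if some $f\in U$ has $\mathrm{key}_y(f)=o$ and $v_y(f)=v_r$. Choosing one such vertex for each hit $r$ gives a stable set of $G[U]$. Indeed, these vertices have equal keys at $y$, and their views have different indices and do not clash.

Now draw $r$ uniformly as well. With probability at least $1/P$, the tuple $p(r)$ belongs to $\{f_\omega:f\in X\}$. Condition on such a value $p$. By Lemma 3, the tuple $(y,o,r,\kappa(r))$ is then uniform on $\mathcal A_\omega\times\mathbb F_P^s\times\{0,1\}^N\times\mathcal K$.

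At least $P^{2s}$ vertices $f\in U$ have $f_\omega=p$. By Lemma 5, their triples $(y,\mathrm{key}_y(f),\mathrm{tag}_y(f))$ cover at least a $c_2$ fraction of $\mathcal A_\omega\times\mathbb F_P^{2s}$. Applying $\mathrm{Lab}$ to the tags reduces this fraction by a factor of at most $2$. So $r$ is hit with conditional probability at least $c_2/2$.

The expected number of hit indices is therefore at least $c_2a/(2P)$. By (1) and (2),
$$\alpha(G[U])\ge\frac{c_2}{2}\,a^{1-\eta}>a^{5/12}\ge k^C.$$
Q.E.D.

*Proof of Theorem 1.* Take $G$ and $k$ from Section 5.1. We have $n\ge P\ge|\psi|$, and $k^C\le n^\varepsilon$ by (2). Propositions 1 and 2 give (a) and (b). Q.E.D.

## 6. Concluding Remarks

When $k$ is part of the input, an NP oracle cannot improve the trivial approximation factor for the MW/BSSP by any polynomial factor, unless the polynomial hierarchy collapses. The same holds for the bound $\mathrm{UB}_k(G)$. By contrast, the closure of *all* RIs gives the bound $\alpha(G)$, which an NP oracle computes exactly. Restricting the right-hand side thus makes this optimization problem harder.

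Our reduction uses values of $k$ that grow as a small power of $n$. It adds nothing for the constant values used in the experiments of Coniglio and Gualandi (2022). We leave open whether the factor $n^{1-\varepsilon}$ can be replaced by $n^{1-o(1)}$.
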